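# Foreseeing is Earning: Competitive Limits of Long-term User Engagement with Exponential Return Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Wang, Hong and Shi study a user whose clicks and exponential return times depend on the recommended item. Because future candidate pools are unknown, they assume stationarity and truncate the future at a threshold. We determine how far any such treatment can be improved, relative to an oracle that knows all future pools. Suppose return rates lie in $[1,K]$ and the agent sees the pools of the next $\tau$ time units. With a known user model, we prove that receding-horizon planning earns at least a fraction $c=1-(1-1/K)e^{-\tau}$ of the oracle's expected clicks. Learning a bounded generalized linear user model costs only a sublinear additive term. If click probabilities may differ by arbitrary factors, the fraction is exactly optimal at $\tau=0$ and as $K\to\infty$, and always optimal within a factor of four, even for stationary pools with a known law. The best guarantee valid for all $K$ is therefore $1-e^{-\tau}$, the worst-case probability that the user returns within $\tau$. When all click probabilities are equal, $c$ remains optimal up to a factor polylogarithmic in $1/c$.

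**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Online algorithms.

**KEYWORDS:** User return; lookahead; competitive analysis; Harnack inequality

## 1 INTRODUCTION

A recommendation affects both whether a user clicks and when the user comes back. Wu et al. [12] model both effects and set the goal of maximizing clicks over a period of calendar time. The value of a return, however, depends on what will be available when it happens. Their exact value function, Eq (1) of [12], involves the candidate pool $I(t)$ at future times, which the system does not know.

They respond by assuming that the pool is stationary and counting one future click, provided the user returns within a threshold $\tau$. Their r²Bandit algorithm learns this surrogate, and they suggest that looking several steps ahead would improve it when the near future is predictable. Their regret analysis does not measure what is lost against the exact value function, or how much of that loss a refinement could recover.

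We study this loss by granting the agent an exact preview of the next $\tau$ time units. Such agents include r²Bandit and every refinement that plans any number of visits within the window. We ask what fraction of the optimal clicks they can guarantee when return rates lie in $[1,K]$.

We prove that planning to the end of the window guarantees $c=1-(1-1/K)e^{-\tau}$, up to a sublinear term if the user model must be learned. We then construct stationary, temporally correlated pools showing that the best guarantee valid for all $K$ is exactly $1-e^{-\tau}$. This is the return probability $P(\Delta\le\tau)$ in the surrogate of [12], evaluated at the slowest rate. Without a preview, the best guarantee is exactly $1/K$, and the rule that maximizes immediate clicks already attains it.

These exact limits use click probabilities of very different magnitudes. A second, recursive construction shows that the same loss persists, up to a factor polylogarithmic in $1/c$, when all items have the same click probability. For finite $K$ and positive $\tau$, we determine the optimal fraction within a factor of four, but not exactly.

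## 2 RELATED WORK

Our model is that of [12]. Their regret bound compares recommendations round by round, whereas our oracle optimizes their exact value function. Our impossibility results therefore do not contradict their theorem.

The closest guarantee we know is due to Zhang, Nakahira and Qu [13]. They analyze the same receding-horizon rule in time-varying Markov decision processes. Under a mixing assumption, they bound its regret by the horizon, times a diameter, times a factor that decays exponentially in the lookahead. This additive bound certifies no positive fraction of the optimum when the optimal reward rate is small. Our bound is multiplicative for every window and every scale of reward.

Multiplicative guarantees with lookahead have been studied for benefit task systems [8], for resource allocation and Markov decision processes [4], and for unit-length interval scheduling [14]. Merlis et al. [10] compare agents that see future reward realizations with agents that do not. For reusable resources, no constant ratio is possible without lookahead when usage durations depend on adversarial requests [5, 6]. Our user resembles one such resource. We identify the sharp constant that a preview restores for exponential durations of bounded mean.

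We borrow three ideas. Bounding a difference of Bellman solutions by extremal operators and then applying a Harnack inequality is standard for fully nonlinear elliptic equations [2]. The inequality we need is proved below. Escalating offers that stop unpredictably are classical in prophet inequalities and interval scheduling [7, 9]. Our learning step uses optimism and rare switching from [1, 3].

## 3 METHODOLOGY

We first define the problem and the planner, then analyze the planner with known and with unknown user parameters.

### 3.1 Problem Formulation

An item $a$ has a click probability $p_a\in[0,1]$ and a return rate $\lambda_a\in[1,K]$, where $K>1$. The lower limit 1 fixes the unit of time. In the parameterization of [12],

$$p_a=\frac1{1+e^{-\theta^\top x_a}},\qquad \lambda_a=e^{\beta^\top x_a}. \tag{1}$$

Any finite catalogue with $0<p_a<1$ has this form, with $x_a=(\operatorname{logit}p_a,\ln\lambda_a)$.

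A *schedule* assigns a finite nonempty pool $I(t)$ to each time $t$. It is right-continuous, changes finitely often in bounded intervals, and does not react to the agent. The user first visits at time 0. At a visit at time $t$, the agent recommends some $a\in I(t)$. The user clicks with probability $p_a$ and returns after an independent $\mathrm{Exp}(\lambda_a)$ time. The user's *state* is the rate of the last recommended item, so visits occur with intensity equal to the state.

An agent with *preview* $\tau\ge0$ may randomize. At time $t$ it knows the past, the horizon $T$, and the schedule up to $t+\tau$. Write ALG for its expected clicks in $[0,T]$. Write OPT for the maximum expected clicks of an *oracle*, which knows the whole schedule and the user model but not future clicks or return times.

Let $c^*(K,\tau)$ be the supremum of the numbers $r$ for which some agent knowing the user model achieves $\mathrm{ALG}\ge r\,\mathrm{OPT}-o(T)$, uniformly over schedules. Put

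$$c(s)=1-(1-1/K)e^{-s},\qquad c=c(\tau).$$

Pools after $T$ are irrelevant, so in the analysis of a given schedule all rates belong to a finite set $\mathcal R\subset[1,K]$. We add 1 to this set. Define

$$Q_\mu f(t)=\int_0^\infty \mu e^{-\mu s}f(t+s)\,ds .$$

Let $V_h(t)$ be the optimal expected number of clicks up to time $\min(h,T)$, starting with a visit at $t$. It vanishes for $t>\min(h,T)$ and satisfies

$$V_h(t)=\max_{a\in I(t)}\Big\{p_a\mathbf 1[t\le \min(h,T)]+Q_{\lambda_a}V_h(t)\Big\}. \tag{2}$$

The right side is a monotone contraction on bounded measurable functions supported in $[0,\min(h,T)]$, so it determines $V_h$.

Set $F(h)=V_h(0)$, so that $F(h)=\mathrm{OPT}$ for $h\ge T$. Let $p^*(t)=\mathbf 1[t\le T]\max_{a\in I(t)}p_a$. Since visits have intensity at most $K$,

$$0\le F(h')-F(h)\le K\int_h^{h'}p^*(s)\,ds\qquad(0\le h\le h'). \tag{3}$$

### 3.2 A Planning-based Online Solution

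The planner acts as if the interaction ended with its preview.

> **Algorithm 1: Receding-horizon planner.** At each visit time $t\le T$:
> 1. Solve Eq (2) on $[t,t+\tau]$ with $h=t+\tau$.
> 2. Recommend an item attaining the maximum at $t$.

At $\tau=0$, it recommends an item with the highest click probability.

### 3.3 Competitive Analysis

**Theorem 3.1.** *With a known user model, Algorithm 1 satisfies $\mathrm{ALG}\ge c\cdot\mathrm{OPT}$ for every schedule, horizon and preview $\tau\ge0$.*

As the window advances, it reveals new value. The next lemma shows that, whatever its current state, the user is positioned to deliver a fraction $c$ of what that value is worth to the oracle.

**Lemma 3.2 (Harnack inequality).** *Let $f\ge0$ be bounded and measurable on $[0,\infty)$ and vanish for large $t$. Put $f_\mu=Q_\mu f$, $\underline f=\min_{\mu\in\mathcal R}f_\mu$ and $\overline f=\max_{\mu\in\mathcal R}f_\mu$. Suppose $f\ge\underline f$ everywhere. Then:*

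*(a) $f_1=\underline f$.*

*(b) If also $f\le\overline f$ on $[0,h]$, then $f_\mu(t)\ge c(h-t)f(0)$ for all $\mu\in\mathcal R$ and $t\in[0,h]$.*

*Proof.* Each $f_\mu$ is Lipschitz, with $f_\mu'=\mu(f_\mu-f)$ almost everywhere. The minimum and maximum are also Lipschitz. Almost everywhere, each has the derivative of any function attaining it.

(a) If $\mu$ attains the minimum, then
$$(f_1-\underline f)'=(f_1-\underline f)+(\mu-1)(f-\underline f)\ge0 .$$
So $f_1-\underline f$ is nonnegative, nondecreasing and eventually zero. It therefore vanishes.

(b) We may assume $f(0)>0$. On $[0,h]$, with $\mu$ attaining the maximum, $\overline f{}'=\mu(\overline f-f)\ge0$. Hence $\overline f(t)\ge\overline f(0)\ge f(0)>0$ there.

Let $r=f_1/\overline f$. The kernel bound $\mu e^{-\mu s}\le\mu e^{-s}$ gives $f_\mu\le\mu f_1$. Thus $r\mu\ge1$, and in particular $r\ge1/K$. Consequently
$$r'=\frac{f_1-f}{\overline f}-r\mu\,\frac{\overline f-f}{\overline f}\le\frac{(f_1-f)-(\overline f-f)}{\overline f}=r-1 .$$
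Integrating gives $1-r(t)\le e^{-(h-t)}(1-r(h))\le(1-1/K)e^{-(h-t)}$. So $f_1(t)\ge c(h-t)f(0)$, and (a) extends this to every rate. □

*Proof of Theorem 3.1.* For $h<h'$, let $D=V_{h'}-V_h\ge0$. Using the item that is optimal for $h$ in both copies of Eq (2) gives $D\ge\underline D$ everywhere. Using the item that is optimal for $h'$ gives $D\le\overline D$ on $[0,h]$, where the immediate rewards agree. By the lemma,

$$Q_\mu(V_{h'}-V_h)(t)\ge c(h-t)\big(F(h')-F(h)\big)\qquad(t\le h). \tag{4}$$

Fix $t\ge0$ and $\mu\in\mathcal R$, and let $\Delta\sim\mathrm{Exp}(\mu)$. We claim that

$$\mathbb E\big[V_{t+\Delta+\tau}(t+\Delta)-V_{t+\tau}(t+\Delta)\big]\ge c\,\mathbb E\big[F(t+\Delta+\tau)-F(t+\tau)\big]. \tag{5}$$

Suppose first that $\tau>0$. Take $0<\delta<\tau$, and set $h_k=t+\tau+k\delta$ and $D_k=V_{h_k}-V_{h_{k-1}}$. Since $V_h$ is nondecreasing in $h$, the left side of Eq (5) is at least

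$$\begin{aligned}
\sum_{k\ge1}\mathbb E\big[\mathbf 1[\Delta\ge k\delta]\,D_k(t+\Delta)\big]
&=\sum_{k\ge1}P(\Delta\ge k\delta)\,Q_\mu D_k(t+k\delta)\\
&\ge c(\tau-\delta)\,\mathbb E\big[F(t+\tau+\delta\lfloor\Delta/\delta\rfloor)-F(t+\tau)\big].
\end{aligned}$$

The equality is memorylessness. The inequality is Eq (4), because $h_{k-1}-(t+k\delta)=\tau-\delta$. Now let $\delta\to0$, using Eq (3).

If $\tau=0$, the left side of Eq (5) is
$$Q_\mu p^*(t)\ge\int_0^\infty e^{-\mu s}p^*(t+s)\,ds=\mathbb E\int_t^{t+\Delta}p^*(s)\,ds,$$
and Eq (3) gives the claim.

Define the potential $\Phi(t)=V_{t+\tau}(t)-cF(t+\tau)$. By Eqs (2) and (5), the item $a$ chosen at time $t\le T$ satisfies

$$p_a\ge\Phi(t)-Q_{\lambda_a}\Phi(t). \tag{6}$$

Sum over the visits in $[0,T]$ and take expectations. The number of visits has finite mean and $\Phi$ is bounded, so the right side telescopes by optional stopping. Since $\Phi(0)=(1-c)F(\tau)\ge0$ and $\Phi=-c\cdot\mathrm{OPT}$ after $T$, the theorem follows. □

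### 3.4 Regret Analysis

We now restore the bandit feedback of [12]. The preview shows only item features.

**Theorem 3.3.** *Assume Eq (1) in dimension $d$, with rates in $[1,K]$ and known bounds on $\|x_a\|$, $\|\theta\|$ and $\|\beta\|$. There is an agent with preview $\tau$ that does not know $(\theta,\beta)$ and satisfies*
$$\mathrm{ALG}\ge c\cdot\mathrm{OPT}-C\,d\sqrt T\ln T$$
*for every schedule and every $T\ge2$. Here $C$ depends only on $K$, $\tau$ and the norm bounds.*

*Proof.* The value of $C$ may change from line to line.

*Estimation.* The click and the indicator $\mathbf 1[\Delta\le1]$ are each a Bernoulli observation $y$ with mean $g(\phi^\top x)$. On the relevant range, $g'$ is bounded above and is at least some $g_0>0$. Let $A_i=\mathrm{Id}+\sum_{j<i}x_jx_j^\top$. Following [3], choose $\hat\phi$ in the parameter ball to minimize
$$\Big\|g_0\hat\phi+\sum_{j<i}\big(g(\hat\phi^\top x_j)-y_j\big)x_j\Big\|_{A_i^{-1}} .$$
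By the mean value theorem, $g_0\|\hat\phi-\phi\|_{A_i}$ is at most twice this objective at the true $\phi$. By [1, Theorem 1], with probability at least $1-\delta$, the noise sum has $A_i^{-1}$-norm at most $\sqrt{\ln(\det A_i/\delta^2)}$ for all $i$.

Clip estimated rates to $[1,K]$. On an event $\mathcal G$ of probability at least $1-T^{-2}$, all visits $i$ and items $a$ then satisfy
$$|\hat p_a-p_a|+|\hat\lambda_a-\lambda_a|\le b_a:=\min\big\{K,\;C\sqrt{d\ln(iT)}\,\|x_a\|_{A_i^{-1}}\big\}.$$

*The agent.* Start a new epoch whenever $\det A_i$ has more than doubled since the current epoch began. Freeze the estimates and the widths $b_a$ during each epoch. Run Algorithm 1 with rewards $\hat p_a+5Kb_a$ and rates $\hat\lambda_a$, and call the resulting values $\tilde V_h$.

*Optimism.* The function $f=V_h$ satisfies $\underline f\le f\le1+\overline f$, so $f_1=\underline f$ by Lemma 3.2(a). With $\mu$ attaining the maximum,
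$$(\overline f-f_1)'=(\overline f-f_1)+(\mu-1)(\overline f-f)\ge(\overline f-f_1)-(K-1).$$
This difference eventually vanishes, so it never exceeds $K-1$. Therefore

$$0\le f-f_1\le K,\qquad \overline f\le f+K-1. \tag{7}$$

As $f_1'=f_1-f$, we get $|f(t+s)-f(t)|\le K(1+s)$. For $\mu\ge1$ we have $\int_0^\infty(1+\mu s)(1+s)e^{-\mu s}ds\le5$. Differentiating the kernel in $\mu$ thus gives

$$|Q_\mu f-Q_\nu f|\le5K|\mu-\nu|\qquad(\mu,\nu\ge1). \tag{8}$$

On $\mathcal G$, the bonus therefore covers both estimation errors in Eq (2). Monotonicity gives $\tilde V_h\ge V_h$.

*Summation.* Let $s_e$ be the start of epoch $e$. The last epoch ends at the first visit after $T$. For $t\ge s_e$, put $\Phi_e(t)=\tilde V_{t+\tau}(t)-c\tilde V_{t+\tau}(s_e)$. After shifting time and scaling rewards, Eq (6) holds for $\Phi_e$ in the estimated model.

We have $0\le\tilde V_{t+\tau}(t)\le C$, and the second term of $\Phi_e$ is $C$-Lipschitz by Eq (3). So Eq (8) holds for $\Phi_e$ with $C$ in place of $5K$. Passing to the true model in Eq (6) then costs at most $Cb_a$ per visit on $\mathcal G$, and at most $C$ otherwise. After optional stopping, epoch $e$ contributes $\Phi_e(s_e)-\Phi_e(s_{e+1})$. This is always at least $-C$, and on $\mathcal G$ it is at least $cV_{s_{e+1}}(s_e)-C$.

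By Eq (7), the oracle earns at most $V_{s'}(s)+K$ in any fixed interval $[s,s']$. Hence $\sum_e(V_{s_{e+1}}(s_e)+K)\ge\mathrm{OPT}$ for every partition, including the realized one.

With $N$ visits, there are at most $Cd\ln(N+1)$ epochs. By [1, Lemmas 11 and 12], we have $\sum_i\min\{1,\|x_i\|^2_{A_i^{-1}}\}\le2\ln\det A_{N+1}$, and freezing $A_i$ at most doubles each squared norm. Cauchy–Schwarz gives $\sum_i b_{a_i}\le Cd\sqrt N\ln(NT)$. Finally, $N-1$ is dominated by a Poisson variable of mean $KT$. The expected loss is thus at most $Cd\sqrt T\ln T$ on $\mathcal G$ and, by Cauchy–Schwarz, at most $C$ outside it. □

## 4 HARD INSTANCES

Both constructions tile the time axis with independent copies of a random block of fixed length, shifted by a uniform phase. The resulting pool process is stationary and ergodic. We tell the agent its law, its phase and the user model. Incomplete blocks at the ends of $[0,T]$ contribute $O(1)$ clicks, so it suffices to compare expected clicks per block.

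### 4.1 Unrestricted click probabilities

For $w>0$, put $A=e^{\tau+w}-1$ and $B=(1-1/K)(1-e^{-Kw})$.

**Theorem 4.1.** *For all $K>1$, $\tau\ge0$ and $w,\eta>0$, there is a stationary ergodic pool process on which every agent with preview $\tau$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{ALG}}{\mathbb E\,\mathrm{OPT}}\le\frac{A}{A+B}+\eta .$$
*Its catalogue is finite, with click probabilities in $(0,1)$, and each pool has at most two items.*

*Proof.* Fix a large integer $n$ and a small $\varepsilon>0$. A block begins with $n$ units of waiting time. Then come $n$ windows of length $w$, each preceded by a gap of length $\tau$.

A *filler* with rate $K$ and click probability $p_0$ is always available. Draw $J\in\{1,\dots,n\}$ with $P(J\ge j)=\varepsilon^{j-1}$. If $j\le J$, window $j$ also offers a *bait* with rate 1 and click probability $\varepsilon^{n+1-j}$.

*The agent.* Before window $j$ ends, the preview does not reach window $j+1$. Given $J\ge j$, the agent's behavior up to then has the same law as given $J=n$. Given $J=n$, let $X_j$ be the expected number of baits recommended in window $j$, and let $Y_j$ be the probability of state 1 when that window opens. Write $X=\sum_{j\le n}X_j$ and $Y=\sum_{j\le n}Y_j$. The expected clicks on baits in the block equal $\varepsilon^nX$.

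At time $s$ after window $j$ opens, let $\pi(s)$ be the probability of state $K$, and let $z(s)$ be the expected rate of bait recommendations. Almost everywhere,

$$\pi'=1-\pi-z,\qquad 0\le z\le1+(K-1)\pi . \tag{9}$$

On $[0,w]$, the function $g(s)=(1-1/K)(1-e^{-K(w-s)})$ lies in $[0,1]$ and solves $g'=Kg-(K-1)$. Hence
$$z+(g\pi)'=(1-g)z+g'\pi+g(1-\pi)\le1 .$$
Since $g(0)=B$ and $g(w)=0$, integration gives

$$X_j\le w+B(1-Y_j), \tag{10}$$

with equality if every visit in the window receives the bait.

Integrating the equation in (9) over the window and the following $\tau$ time units gives $Y_{j+1}\ge e^{-(\tau+w)}(Y_j+X_j)$. Here $Y_{n+1}\le1$ is the probability of state 1 at time $\tau$ after the last window. Summing yields $X\le AY+A+1$, while Eq (10) yields $X\le n(w+B)-BY$. Eliminating $Y$,
$$X\le\frac{An(w+B)+B(A+1)}{A+B}.$$

*The oracle.* Recommend the bait throughout window $J$, and the filler at all other times. The state is $K$ when window $J$ opens with probability at least $1-e^{-n}$. Also $P(J=j)\ge(1-\varepsilon)\varepsilon^{j-1}$. By the equality case of Eq (10), the expected clicks per block are at least
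$$\varepsilon^n\,n(w+B)(1-\varepsilon)(1-e^{-n}).$$
Choose $n$ large and $\varepsilon$ small. Then choose $p_0>0$ so small that clicks on the filler are negligible in comparison. □

**Corollary 4.2.** *With unrestricted click probabilities,*
$$c^*(K,0)=\frac1K,\qquad\lim_{K\to\infty}c^*(K,\tau)=1-e^{-\tau},\qquad c\le c^*(K,\tau)\le\frac{4c}{1+3c}.$$

*Proof.* Theorem 3.1 gives $c^*\ge c$. Averaging over schedules in Theorem 4.1 gives $c^*\le A/(A+B)$ for every $w$. At $\tau=0$, let $w\to0$. For the limit, take $w=(\ln K)/K$. For the last bound, take $w=(\ln2)/K$, so that
$$\frac AB=\frac{2e^w(e^\tau-e^{-w})}{1-1/K}\le\frac{4(e^\tau-1+1/K)}{1-1/K}=\frac{4c}{1-c}.\qquad\square$$

The last bound determines both $c^*$ and $1-c^*$ within a factor of four. The first applies to r²Bandit with any threshold, since it uses no preview. Under stationarity alone, no such agent has a better worst-case fraction than the rule that maximizes immediate clicks.

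### 4.2 Equal click probabilities

The preceding construction tempts the agent with clicks. We now set $\theta=0$, so that only the number of visits matters. Let $\kappa=\min(K,1/\tau)$, with $\kappa=K$ if $\tau=0$. When $\kappa\ge4$, we have $1/(2\kappa)\le c\le2/\kappa$.

**Theorem 4.3.** *Let $\kappa\ge4$. There is a stationary ergodic pool process, with all click probabilities equal to $1/2$ and at most two items per pool, on which every agent with preview $\tau$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{ALG}}{\mathbb E\,\mathrm{OPT}}\le\frac{2(\log_2\kappa)^{34}}{\kappa}.$$

The bound is of interest as $\kappa\to\infty$, and we have not optimized the exponent. The construction repeatedly asks the agent to choose between two return rates. The wrong choice is likely to bring the user back while only a very slow item is available. Nesting such tests multiplies the oracle's advantage.

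*Proof.* Temporarily use time units in which all rates and the preview are at most 1. Let the history $\mathcal F_s$ include the interaction up to $s$ and the schedule up to $s+1$. An *$m$-gadget* is a random block of length $\ell=2^m$, with rates in $[1/\ell,1]$, that has two properties.

- **(G1)** For every realization and every entering state at least $1/\ell$, the oracle can obtain at least $\ell m^{-17}$ expected visits in the block.
- **(G2)** Suppose the block is independent of the rest of the schedule. For every agent and stopping time $\sigma$, the expected number of visits in the block at or after $\sigma$, given $\mathcal F_\sigma$, is at most $m^{17}$.

For $2\le m\le11$, a constant pool with one item of rate 1 suffices. It gives at least 1 expected visit in (G1) and at most $1+2^m$ in (G2).

*Construction.* For $m'\ge12$, set
$$m=\lceil2m'/3\rceil,\quad \ell=2^m,\quad \ell'=2^{m'},\quad n=2^{\lfloor m/2\rfloor},\quad k=\ell'/(8\ell).$$
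Then $8\le m\le3m'/4$ and $m+1\le n\le\sqrt\ell$, and $k$ is an integer with $1\le k\le n/8$. Also $(m')^{17}\ge128\,m^{17}$.

A *trap* is a period whose only item has rate $1/\ell'$. A *shelter* is a period whose only item has rate $1/\ell$. The $m'$-gadget consists of $k$ independent rounds of length $8\ell$, each with four parts.

1. **Ramp.** Put $r_j=2^j/\ell$. For $j=1,\dots,m$, stage $j$ offers only rate $r_j$ and lasts $j/r_{j-1}$. The total length lies between $\ell$ and $4\ell$.
2. **Choice.** Rates $1$ and $1/n$ are offered for time $m$.
3. **Test.** Toss a fair coin. On heads, place a trap of length 1. On tails, place a shelter of length $m$ and then a trap of length $n$. In both cases, continue with a shelter until time $7\ell$ of the round.
4. **Recursion.** Place an independent $m$-gadget.

Call a round *live* if the state at its start is at least $1/\ell$. Below, "trap" refers only to part 3 of these $k$ rounds.

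*Proof of (G1).* In part 2, the oracle chooses rate $1/n$ on heads and rate 1 on tails. We bound its probability of visiting the trap in a live round with entering state $\mu$.

Let $S$ be the event that stage $m$ has no visit. The whole ramp is missed with probability at most $e^{-\mu\ell}$. For $j<m$, the last ramp visit falls in stage $j$ with probability at most $e^{-(j+1)}$, because stage $j+1$ must then be missed at rate $r_j$. Thus
$$\mathbb E[\mathbf 1_S\cdot\text{state after the ramp}]\le\mu e^{-\mu\ell}+\sum_{j=1}^{m-1}r_je^{-(j+1)}\le\frac1{e\ell}\sum_{j\ge0}(2/e)^j<\frac{1.4}{\ell}.$$
The trap ends within $2m+n\le3n$ of the end of the ramp. So $S$ and a trap visit both occur with probability at most $4.2n/\ell\le4.2/n$.

Outside $S$, the state after the ramp is 1. On heads, a trap visit requires either missing part 2 or visiting a unit interval at rate $1/n$. On tails, it requires either missing the first shelter or visiting an interval of length $n$ at rate $1/\ell$. In each case the probability is at most $e^{-m}+1/n\le2/n$.

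A live round therefore traps the oracle with probability at most $7/n$. Until that happens, the state stays at least $1/\ell$. Since $7k/n\le7/8$, the oracle enters each smaller gadget in such a state with probability at least $1/8$. Its expected number of visits is at least
$$k\ell m^{-17}/8=\ell'm^{-17}/64\ge\ell'(m')^{-17}.$$

*Proof of (G2).* We first bound the expected visits in one round from any stopping time onward.

- After the first ramp visit, the state in stage $j$ is at most $r_j$. The ramp contributes at most $1+\sum_{j\le m}2j$.
- Part 2 contributes at most $1+m$.
- Part 3 offers rates at most $1/\ell$ and contributes at most 8.
- Part 4 contributes at most $m^{17}$ by induction.

The total is at most $2m^{17}$.

Next, any agent visits the trap of a live round with probability at least $1/25$, given the history at the start of the round. Indeed, every ramp stage is visited with probability at least $1-\sum_{j\ge1}e^{-j}>0.4$. On this event, the state one time unit before part 2 ends is either 1 or $1/n$. Both the event and this state are independent of the coin, which no earlier preview reveals. With probability $1/2$, the coin shows heads when the state is 1, or tails when it is $1/n$. The next visit then falls in the trap with probability $e^{-1}(1-e^{-1})$ or $e^{-(m+1)/n}(1-e^{-1})$, respectively. Both exceed $1/5$, which proves the claim.

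All expectations in the rest of this step are conditional on $\mathcal F_\sigma$. The gadget has length $\ell'$, so at most one visit after $\sigma$ is made from state $1/\ell'$ in expectation. Every trap visit except the last is followed by such a visit within the gadget. There are thus at most 2 trap visits after $\sigma$ in expectation, and by the claim at most 50 live rounds start after $\sigma$ in expectation.

In a round that is not live, the first visit is either made from state $1/\ell'$ or is the first visit of the whole gadget. So, in expectation, at most 2 such rounds start after $\sigma$ and contain a visit. Adding the round that contains $\sigma$ gives at most 53 rounds to consider. Apply the one-round bound at $\sigma$ and at the first visit of each later round. The expected total is at most $106\,m^{17}\le(m')^{17}$.

*Rescaling.* Take $m=\lfloor\log_2\kappa\rfloor$, tile time with $m$-gadgets, and rescale each to length 1. Rates now lie in $[1,2^m]\subseteq[1,K]$, and the permitted preview is $2^{-m}\ge\tau$. By (G1) and (G2), the ratio of expected clicks per block is at most $m^{34}/2^m\le2(\log_2\kappa)^{34}/\kappa$. □

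## 5 CONCLUSION

We have bounded what the model of Wu et al. loses when future pools are visible only for a limited time. With exponential return rates of at least 1 and unrestricted click probabilities, the best fraction of the oracle's clicks that can be guaranteed for every $K$ is exactly $1-e^{-\tau}$. Receding-horizon planning attains it, learning a bounded user model adds only a sublinear loss, and stationarity alone cannot improve it.

Two questions remain open. One is the exact value of $c^*(K,\tau)$ for finite $K$ and positive $\tau$. The other is whether a growing polylogarithmic factor can actually be gained when click probabilities are equal.
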